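# Minimax Estimation and Resampling in the AR(1) Model under Arbitrary Heteroscedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately an AR(1) coefficient can be estimated when nothing is known about the size of the errors. The errors are conditionally symmetric, and the series neither explodes nor collapses. No moments, densities, mixing or stationarity are assumed. The exact asymptotic minimax variance is $V(\theta)/n$, where $1/V(\theta)$ is the least Fisher information compatible with a nonpositive Lyapunov exponent, and $V(\theta)<4$ for every $\theta$. We construct an estimator attaining this bound and show that its weighted bootstrap gives uniformly valid intervals of minimax length. The least favourable processes are ARCH models at the boundary of strict stationarity. The restrictions on explosion and collapse are both sharp.

## 1 AR(1) model with arbitrary heteroscedasticity

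Suppose that $X_0,\ldots,X_n$ are observed from
$$X_t=\theta X_{t-1}+Z_t,\qquad |\theta|\le M,\tag{1}$$
where $M$ is any fixed positive number. Fix $\varepsilon_n\to0$ with $\sqrt n\,\varepsilon_n/\log n\to\infty$. Let $\mathcal P_n(\theta)$ be the set of all laws satisfying (1) and the following conditions.

**A1.** Given $X_0,\ldots,X_{t-1}$, the variables $Z_t$ and $-Z_t$ have the same law.

**A2.** With probability at least $1-\varepsilon_n$, we have $X_0\neq0$ and
$$|X_t|\le e^{n\varepsilon_n}|X_s|,\qquad |X_t|\ge e^{-\sqrt n\,\varepsilon_n}|X_{t-1}|\qquad(0\le s<t\le n).$$

For example, with $\varepsilon_n=(\log n)^{-3}$, A2 holds for large $n$ whenever $\sup_tE\big|\log|X_t|\big|^3<\infty$. The class thus accommodates irregular variance sequences, ARCH errors, stochastic volatility, infinite variances and unit roots.

For a symmetric density $f$ with finite Fisher information, put
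$$I(f)=\int \frac{f'^2}{f},\qquad \gamma_\theta(f)=\int\log|\theta+y|\,f(y)\,dy=\int\ell_\theta f,\qquad \ell_\theta(y)=\tfrac12\log|y^2-\theta^2|.$$
Define
$$J(\theta)=\inf\{I(f):\gamma_\theta(f)\le0\},\qquad V(\theta)=1/J(\theta).\tag{2}$$
**Our main result is that $V(\theta)$ is the exact asymptotic minimax variance over $\mathcal P_n(\theta)$.** Theorems 2 and 3 give the estimator and its bootstrap, and Theorem 4 gives the matching lower bound.

Bhattacharya (2012) studies the weighted bootstrap in heteroscedastic AR(1) and ARCH models. When the variances are unknown and cannot be estimated, that report falls back on unweighted estimators. This raises the question answered here: what precision can be guaranteed in that situation?

Existing limit theory imposes structure on the volatility. Xu and Phillips (2008) and Zhu (2019) use a piecewise regular scale function of $t/n$. Gonçalves and Kilian (2004) use moment conditions, while Zhu and Ling (2015) and Andrews, Li and Zheng (2026) use stationary errors. Zhu (2019, Remark 2) leaves open the combination of nonstationarity and infinite variance. These papers do not need symmetry, and most allow higher orders.

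Closest in method is the median of the ratios $X_t/X_{t-1}$, due to Hurwicz (1950). Zieliński (1999) proved its median-unbiasedness, and Luger (2006) obtained exact inference under heteroscedasticity of unknown form. None of these works determines the best attainable worst-case precision. The method of minimizing Fisher information and using the score of the minimizer is due to Huber (1964).

Throughout, $N$ is standard normal. In Sections 1 and 2, $C$ denotes constants depending only on $M$.

### 1.1 The least informative density

**Theorem 1.** *Let $|\theta|\le M$.*

*(a) $J$ is continuous and $e^{-2}\le J(0)\le J(\theta)\le C$.*

*(b) Problem (2) has a unique minimizer $f_\theta$. It is positive and $\gamma_\theta(f_\theta)=0$. For some $\lambda=\lambda_\theta\in[1/C,C]$ it is also the unique minimizer of $I+\lambda\gamma_\theta$. Its score $\psi=\psi_\theta=-f_\theta'/f_\theta$ is odd and locally absolutely continuous, and*
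$$2\psi'-\psi^2+\lambda\ell_\theta=J(\theta).\tag{3}$$

*(c) $|\psi(y)|\le C\sqrt{\log(2+|y|)}$ and $-C\le\psi'\le C(1+\ell_\theta^-)$. For $y\ge C$, we have $\psi(y)\ge1$ and $0<\psi'(y)\le C/y$.*

**Proof. Step 1: bounds on $J$.** We have $f\le\frac12\int|f'|\le\frac12\sqrt{I(f)}$. Comparison with a uniform density gives
$$\gamma_\theta(f)\ge-1-\tfrac12\log I(f),\tag{4}$$
so $J\ge e^{-2}$. The symmetric decreasing rearrangement of $f(\cdot-\theta)$ has no larger information, by the Pólya–Szegő inequality, and no larger mean of $\log|y|$. Hence $J(0)\le J(\theta)$.

For a small $s$ depending only on $M$, the density $h=\frac12N(\theta,s^2)+\frac12N(-\theta,s^2)$ has $\gamma_\theta(h)\le-1$ and $I(h)\le s^{-2}$. Thus $J\le C$.

**Step 2: existence.** Suppose $I(f_j)$ and $\gamma_\theta(f_j)$ are bounded above. Then $\sqrt{f_j}$ is bounded in $H^1$, so $\int\ell_\theta^-f_j$, and hence $\int\ell_\theta^+f_j$, is bounded. Since $\ell_\theta\to\infty$ at infinity, a subsequence of $\sqrt{f_j}$ converges in $L^2$ and locally uniformly. Both $I$ and $\gamma_\theta$ are lower semicontinuous along it. So a minimizer $f_\theta$ exists.

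**Step 3: the equation.** The functional $I$ is convex, $\gamma_\theta$ is linear, and $h$ is strictly feasible. The Lagrange multiplier theorem (Luenberger 1969, §8.3) gives $\lambda\ge0$ with $\lambda\gamma_\theta(f_\theta)=0$ and
$$I(f)+\lambda\gamma_\theta(f)\ge J(\theta)\quad\text{for all symmetric }f.\tag{5}$$
Taking $f=h$ gives $\lambda\le C$. Taking $f=N(0,9)$ gives $\lambda\ge1/C$, because $1/9<e^{-2}$.

If $f$ gives equality in (5), then $u=\sqrt f$ solves the Euler–Lagrange equation
$$-4u''+\lambda\ell_\theta u=J(\theta)u.$$
As $\ell_\theta$ is locally integrable, $u'$ is locally absolutely continuous and initial value problems have unique solutions. A zero of $u\ge0$ would be a double zero, so $u>0$. Also $u'(0)=0$ and $\int u^2=1$ determine $u$. Substituting $\psi=-2u'/u$ gives (3).

By the Cauchy–Schwarz inequality,
$$|\gamma_{\theta'}(f_\theta)-\gamma_\theta(f_\theta)|\le\big\|\log|1+(\theta'-\theta)/y|\big\|_2\,\|f_\theta\|_2\le C|\theta'-\theta|^{1/2}.$$
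Applying (5) at $\theta'$ to $f_\theta$ gives $J(\theta')\le J(\theta)+C|\theta'-\theta|^{1/2}$. This proves continuity.

**Step 4: bounds on $\psi$.** On $[y,y+1]$ we have $2\psi'\ge\psi^2-b^2$, where $b^2=\lambda\log(M+2+|y|)$. If $\psi(y)>b+2$, then $(\psi-b)'\ge(\psi-b)^2/2$ forces blow-up before $y+1$. Since $\psi$ is odd, it follows that $|\psi(y)|\le b+2$.

For $y>|\theta|$, differentiating (3) gives $(f_\theta\psi')'=-\lambda f_\theta\ell_\theta'/2<0$. By (3), $f_\theta\psi'$ is integrable, so
$$f_\theta(y)\psi'(y)=\frac\lambda2\int_y^\infty f_\theta\ell_\theta'>0.\tag{6}$$
For $y\ge C$, (3) now gives $\psi^2\ge1$, and integrability of $f_\theta$ forces $\psi\ge1$. Thus $\int_y^\infty f_\theta\le f_\theta(y)$, and (6) gives $\psi'(y)\le C/y$. For $|y|\le C$, the bounds on $\psi'$ follow directly from (3). ∎

## 2 Bootstrap under arbitrary heteroscedasticity

The ratios $R_t=X_t/X_{t-1}$ are conditionally symmetric about $\theta$. Their logarithms telescope:
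$$\sum_{t\le n}\log|R_t|=\log|X_n/X_0|\le o(n).$$
Averaging (3) at $y=R_t-\theta$ therefore suggests $2\,\mathrm{ave}\,\psi'\ge\mathrm{ave}\,\psi^2+J$. This bounds the sandwich variance $\mathrm{ave}\,\psi^2/(\mathrm{ave}\,\psi')^2$ by $1/J$, whatever the volatility.

There are two obstacles to making this rigorous. First, $\psi'$ is singular, and ratios may accumulate at its singularities. We handle this by adding two small, steep steps to a smoothed score. Second, the averages need not converge. We handle this with predictable variance-stabilizing weights, a device used in other settings by Luedtke and van der Laan (2016) and Hadad et al. (2021). Our weights vary slowly enough to preserve the telescoping.

### 2.1 Estimation

Put $K=\min(\log n,\varepsilon_n^{-1/3})$ and
$$m=\lceil n/K\rceil,\quad L=\frac{\sqrt n}{K^3},\quad r=\frac K{\sqrt n},\quad\delta=\frac{K^2}{\sqrt n},\quad\delta_0=n^{-2/5},\quad\eta=\frac Kn,$$
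$$p(x)=\frac{L\delta^2}{x^2+\delta^2},\qquad g(x)=\log(|x|+\delta_0)-5p(x).$$
Note that $\int p=\pi/K$. These values are chosen for the proof and are not tuned for small samples. If some $X_t=0$, define the estimator arbitrarily.

**(a) Pilot estimator.** The function $\varphi(x)=\int_0^x(1-g)^+$ is nondecreasing and $|\varphi|\le C$. Set
$$Q(u)=\sum_{t=1}^m\{\varphi(R_t)-\varphi(2u-R_t)\}.$$
Let $\tilde\theta$ be the largest $u\in n^{-1}\mathbb Z\cap[-M,M]$ with $Q(u)>0$, or $-M$ if there is none.

**(b) Score.** Let $\psi^\circ$ equal $\psi_{\tilde\theta}$ on $[-K,K]$, extended continuously by constants. Let $\bar\psi$ be its convolution with a fixed smooth even probability kernel, rescaled to have support $[-\delta_0,\delta_0]$. With $\lambda=\lambda_{\tilde\theta}$, define the odd function
$$\Psi=\bar\psi+\chi,\qquad\chi(y)=\frac{5\lambda}4\int_0^y\{p(\tilde\theta+x)+p(\tilde\theta-x)\}\,dx.$$

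**(c) Weights.** For $m<t\le n$ put
$$d_t=\Psi'(R_t-\tilde\theta),\qquad b_t=\Psi(R_t-\tilde\theta)^2+K^{-2},$$
$$v_{m+1}=1,\qquad v_{t+1}=(1-\eta)v_t+\eta b_t,\qquad a_t=v_t^{-1/2}.$$

**(d) Final estimator.** Let $\xi_t$ be independent fair signs, independent of the data. They prevent degeneracy of the estimating function. With sums over $m<t\le n$, put
$$\zeta_t(u)=a_t\{\Psi(R_t-u)+\xi_t/K\},\quad S(u)=\sum\zeta_t(u),\quad A=\sum a_td_t,\quad\hat V_n=(n/A)^2.$$
Let $\hat\theta_n$ be the smallest zero of $S$ in $[\tilde\theta-r,\tilde\theta+r]$, or $\tilde\theta$ if there is none.

### 2.2 Distributional consistency of $\hat\theta_n$

**Result 1** (Martingale CLT; Hall and Heyde 1980, Theorem 3.2). *If a martingale difference array $Y_{nt}$ is bounded by constants tending to zero and $\sum_tY_{nt}^2\to1$ in probability, then $\sum_tY_{nt}\xrightarrow{d}N(0,1)$.*

**Theorem 2.** *Uniformly over $|\theta|\le M$ and $P\in\mathcal P_n(\theta)$,*
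$$\frac{\sqrt n(\hat\theta_n-\theta)}{\hat V_n^{1/2}}\xrightarrow{d}N(0,1),\qquad\hat V_n\le V(\theta)+o_P(1).$$

**Proof.** We argue along an arbitrary sequence of parameters and laws, with $n$ large. Let $\mathcal E$ be the event in A2. If $X_{t-1}=0$, put $R_t=\theta$; this changes nothing on $\mathcal E$. By A1, $R_t$ and $R_t'=2\theta-R_t$ have the same law given the past.

Let $\Lambda(x)$ be $\log|x|$ clipped to $[-L,\log2K]$. Since $\varepsilon_n\le K^{-3}$, on $\mathcal E$ we have $\Lambda(R_t)\le\log|R_t|$, and hence
$$\sum_{i<t\le j}\Lambda(R_t)\le n/K^3\qquad\text{for all }i<j.\tag{7}$$

**Step 1.** *If $|x'-x|\le\delta$, then*
$$\min\{g(x'),\log2K\}\le\Lambda(x)+2n^{-1/15}.\tag{8}$$

There are three cases.

- If $|x|\le\delta$, then $5p(x')\ge L$, so $g(x')\le-L$.
- If $\delta<|x|\le n^{-1/3}$, then $5p(x')\ge Kn^{1/6}\ge\log(1/\delta)$, so $g(x')\le\log|x|$.
- If $|x|>n^{-1/3}$, then $g(x')\le\log(|x|+2\delta_0)\le\log|x|+2n^{-1/15}$.

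**Step 2.** *With probability tending to one, $|\tilde\theta-\theta|\le2r/3$.*

We have $Q(\theta+r/2)=\sum_{t\le m}\{\varphi(R_t)-\varphi(R_t'+r)\}$. Replacing $R_t'$ by $R_t$ changes this by a martingale with bounded increments, which is $O_P(\sqrt m)$. By (8), $\varphi'(x')\ge1-\Lambda(x)-o(1)$ whenever $|x'-x|\le r$. Hence (7) gives
$$Q(\theta+r/2)\le-rm(1-o(1))+O_P(\sqrt m).$$
Since $r\sqrt m\ge\sqrt K\to\infty$, this is negative with probability tending to one. In the same way $Q(\theta-r/2)>0$. As $Q$ is nonincreasing, the assertion follows. From now on we include this event in $\mathcal E$.

**Step 3.** *Uniformly in $\tilde\theta$, $y$ and $|h|\le r$,*
$$|\Psi|\le C\sqrt{\log K},\qquad-C\le\Psi'\le CL,\qquad|\Psi'(y+h)-\Psi'(y)|\le o(1)\{1+|\Psi'(y)|\}.\tag{9}$$
*On $\mathcal E$, uniformly in $t$,*
$$2d_t\ge b_t+J(\theta)-o(1)-\tfrac\lambda2\{\Lambda(R_t)+\Lambda(R_t')\}.\tag{10}$$

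Theorem 1(c) gives $|\bar\psi|\le C\sqrt{\log K}$, $-C\le\bar\psi'\le C\log n$ and $|\bar\psi''|\le C\delta_0^{-1}\log n$. Also $|\chi|\le C/K$, $0\le\chi'\le CL$ and $|\chi''|\le\chi'/\delta$. Now (9) follows, because $r\delta_0^{-1}\log n\to0$, $r/\delta\to0$ and $\chi'\le|\Psi'|+C$.

Next, for almost every $y$,
$$2(\psi^\circ)'(y)-\psi^\circ(y)^2\ge J(\tilde\theta)-\frac CK-\frac\lambda2\sum_\pm\min\{\log|\tilde\theta\pm y|,\log2K\}.$$
For $|y|<K$ this follows from (3). For $|y|>K$, use (3) at $K$ together with $\psi_{\tilde\theta}'(K)\le C/K$.

By Jensen's inequality, the same bound holds for $\bar\psi$ with $|\tilde\theta\pm y|+\delta_0$ in place of $|\tilde\theta\pm y|$. Adding $\chi$ changes the square by $o(1)$ and adds $\frac\lambda2\sum_\pm5p(\tilde\theta\pm y)$ to twice the derivative. Therefore
$$2\Psi'(y)-\Psi(y)^2\ge J(\tilde\theta)-o(1)-\frac\lambda2\sum_\pm\min\{g(\tilde\theta\pm y),\log2K\}.$$
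Take $y=R_t-\tilde\theta$. Then $\tilde\theta+y=R_t$, and on $\mathcal E$ we have $|\tilde\theta-y-R_t'|\le\delta$. So (8) and the uniform continuity of $J$ give (10).

**Step 4.** *For every sample, $a_t\le K$ and*
$$\sum a_t^2b_t=n+o(n),\qquad\sum a_tb_t\ge\sum a_t^{-1}-\frac{2n}K,\qquad a_{m+1}+\sum(a_{t+1}-a_t)^+\le1+K^2.\tag{11}$$

Indeed, $K^{-2}\le v_t\le C\log K$. Put $x_t=v_{t+1}/v_t-1=\eta(a_t^2b_t-1)$. Then $|x_t|\le CK^3\log K/n$, so
$$\sum x_t=\log v_{n+1}+O\Big(\sum x_t^2\Big)=O(\log K).$$
Dividing by $\eta$ proves the first assertion. The second follows by summing
$$a_tb_t-a_t^{-1}=\frac{v_{t+1}-v_t}{\eta\sqrt{v_t}}\ge\frac2\eta\big(\sqrt{v_{t+1}}-\sqrt{v_t}\big).$$
The third follows from $a_{t+1}\le(1-\eta)^{-1/2}a_t\le a_t+\eta K$.

**Step 5.** *We have*
$$A/n\ge\sqrt{J(\theta)}-o_P(1),\qquad P\Big(\sum a_t(1+|d_t|)\le CA\Big)\to1.\tag{12}$$

Write
$$\sum a_t\Lambda(R_t)=\int_0^\infty\sum_{t:\,a_t>z}\Lambda(R_t)\,dz.$$
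The set $\{t:a_t>z\}$ is a union of runs of consecutive integers. By the last part of (11), the number of runs has integral at most $1+K^2$. Applying (7) to each run gives, on $\mathcal E$,
$$\sum a_t\Lambda(R_t)\le(1+K^2)n/K^3=o(n).$$
Since $a_t$ is predictable, $\sum a_t\{\Lambda(R_t')-\Lambda(R_t)\}$ is a martingale. Its variance is at most $4nK^2L^2=o(n^2)$.

Multiply (10) by $a_t$, sum, and use (11). This gives
$$2A\ge\sum\big[a_t^{-1}+\{J(\theta)-o(1)\}a_t\big]-o_P(n).$$
The inequality $a^{-1}+Ja\ge2\sqrt J$ proves the first part of (12), and with it the bound on $\hat V_n$. The same display gives $\sum a_t\le CA$ with probability tending to one. Since $|d_t|\le d_t+C$, the second part follows.

**Step 6: asymptotic normality.** Given the data, $\sum\zeta_t(\tilde\theta)^2-\sum a_t^2b_t$ has mean zero and variance at most $CnK^2\log K$. For $|u-\tilde\theta|\le r$, (9) gives $|\zeta_t(u)-\zeta_t(\tilde\theta)|\le CKLr=C/K$. Hence, by (11),
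$$\sup_{|u-\tilde\theta|\le r}\Big|\frac1n\sum\zeta_t(u)^2-1\Big|=o_P(1).\tag{13}$$
Since $\Psi$ is odd and determined by $X_0,\ldots,X_m$, the $\zeta_t(\theta)$ are martingale differences. They are bounded by $CK\sqrt{\log K}$. Result 1 gives $S(\theta)/\sqrt n\xrightarrow{d}N(0,1)$.

By (9) and (12), $-S'(u)=A(1+o_P(1))$ uniformly for $|u-\tilde\theta|\le r$. Also $S(\theta)/A=O_P(n^{-1/2})=o_P(r)$. So, with probability tending to one, $S$ has exactly one zero in this interval, and
$$\frac A{\sqrt n}(\hat\theta_n-\theta)=\frac{S(\theta)}{\sqrt n}\,(1+o_P(1)).\qquad∎$$

### 2.3 Consistency of the weighted bootstrap

Let $w_{m+1},\ldots,w_n$ be exchangeable and independent of the data and the signs $\xi_t$. Write $P_B$ for probability with respect to these weights. Assume:

**B1.** $Ew_t=1$, and $\mathrm{Cov}(w_s,w_t)\to0$ for $s\ne t$.

**B2.** The $w_t^2$ are uniformly integrable as $n$ varies, and $n^{-1}\sum(w_t-1)^2\to1$ in probability.

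Multinomial weights qualify, as do i.i.d. weights from a fixed law with mean and variance one. Following Chatterjee and Bose (2005), define $\hat\theta_n^*$ in the same way as $\hat\theta_n$, with $S$ replaced by $S^*(u)=\sum w_t\zeta_t(u)$.

**Result 2** (a special case of Præstgaard and Wellner 1993, Lemma 4.6). *Assume B1 and B2. If constants $c_t$ satisfy $\sum c_t=0$, $n^{-1}\sum c_t^2\to1$ and $n^{-1}\max c_t^2\to0$, then $n^{-1/2}\sum w_tc_t\xrightarrow{d}N(0,1)$.*

**Theorem 3.** *Under B1 and B2, uniformly over $|\theta|\le M$ and $P\in\mathcal P_n(\theta)$,*
$$\sup_x\Big|P_B\big(\sqrt n(\hat\theta_n^*-\hat\theta_n)\le x\hat V_n^{1/2}\big)-\Phi(x)\Big|=o_P(1).$$
*The equal-tailed percentile interval of nominal level $1-\alpha$ has coverage tending uniformly to $1-\alpha$. Its length is at most*
$$2\Phi^{-1}(1-\alpha/2)\sqrt{V(\theta)/n}\,(1+o_P(1)).$$

**Proof.** Take $c_t=\zeta_t(\hat\theta_n)$. These sum to zero with probability tending to one, and (9) and (13) give the other conditions of Result 2 in probability. So $S^*(\hat\theta_n)/\sqrt n$ is conditionally asymptotically standard normal.

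The sum $\sum w_ta_td_t$ has conditional mean $A$. By (9) and (12), its conditional variance is at most
$$O(1)\sum a_t^2d_t^2+o(1)\Big(\sum a_t|d_t|\Big)^2=O_P(KLA)+o_P(A^2)=o_P(A^2).$$
By (9), $-S^*{}'(u)$ differs from this sum by at most $o(1)\sum|w_t|a_t(1+|d_t|)$, uniformly for $|u-\tilde\theta|\le r$. That bound has conditional mean $o_P(A)$. As in Step 6,
$$A(\hat\theta_n^*-\hat\theta_n)=S^*(\hat\theta_n)(1+o_P(1)).$$
This proves the first assertion. The endpoints of the interval are therefore $\hat\theta_n\pm\{\Phi^{-1}(1-\alpha/2)+o_P(1)\}(\hat V_n/n)^{1/2}$, and Theorem 2 gives the rest. ∎

## 3 ARCH models and the minimax bound

Consider
$$X_0=1,\qquad X_t=\theta X_{t-1}+\tau(X_{t-1})e_t,\tag{14}$$
where $\tau>0$ is known and the $e_t$ are i.i.d. with a known positive symmetric density $f$. For $\tau(x)=\sqrt{1+x^2}$ this is the AR(1) model with ARCH(1) errors. Its stationarity condition is $\gamma_\theta(f)<0$ (Borkovec and Klüppelberg 2001).

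### 3.1 Optimality of $\hat\theta_n$

**Result 3** (Drost, Klaassen and Werker 1997; Hájek 1972). *Suppose $I(f)<\infty$ and, under $\theta_0$, $n^{-1}\sum_{t<n}X_t^2/\tau(X_t)^2\to\nu\in(0,\infty)$ almost surely. Then (14) is locally asymptotically normal at $\theta_0$ with information $\nu I(f)$. Consequently, for any possibly randomized estimators $T_n$, any neighbourhood $U_0$ of $\theta_0$ and any bounded nondecreasing loss $\omega$,*
$$\liminf_n\sup_{\theta\in U_0}E_\theta\,\omega(\sqrt n|T_n-\theta|)\ge E\,\omega\big(|N|/\sqrt{\nu I(f)}\big).$$

**Theorem 4.** *For every nondegenerate interval $U\subset[-M,M]$ and every bounded nondecreasing loss $\omega$,*
$$\lim_{n\to\infty}\ \inf_{T_n}\ \sup_{\theta\in U}\ \sup_{P\in\mathcal P_n(\theta)}E_P\,\omega\bigg(\frac{\sqrt n\,|T_n-\theta|}{\sqrt{V(\theta)}}\bigg)=E\,\omega(|N|),$$
*and $\hat\theta_n$ attains this limit. The lower bound is approached by models (14) with $\tau$ and $f$ known. If $U$ meets $(-1,1)$, these can be chosen with $\tau$ bounded away from zero and infinity and with all moments finite.*

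**Proof.** The upper bound follows from Theorem 2. For the lower bound, fix $\theta_0$ interior to $U$ and $c<1$ close to one. Take $f(y)=c^{-1}f_{\theta_0/c}(y/c)$. By Theorem 1, $f$ has exponential tails, and
$$\gamma_{\theta_0}(f)=\log c<0,\qquad I(f)=c^{-2}J(\theta_0/c)\to J(\theta_0)\quad\text{as }c\uparrow1.$$
Constants may now depend on $f$ and $\theta_0$.

**Step 1: ARCH errors.** Let $\tau(x)=\sqrt{1+x^2}$. Since $\gamma_{\theta_0}(f)<0$, there are $q,\rho\in(0,1)$ and a neighbourhood $U_0\subset U$ of $\theta_0$ on which $E|\theta+e_1|^q\le\rho$. As $0\le\tau(x)-|x|\le1$ and $f$ is symmetric,
$$E(|X_t|^q\mid X_{t-1}=x)\le\rho|x|^q+C.\tag{15}$$
Thus $E|X_t|^q$ is bounded. The conditional density of $X_t$ is bounded too. Hence
$$P\Big(\max_{t\le n}\big|\log|X_t|\big|>\sqrt n\,\varepsilon_n/2\Big)\le Cne^{-q\sqrt n\,\varepsilon_n/2}=o(1/n),$$
and the model belongs to $\mathcal P_n(\theta)$ for all $\theta\in U_0$ and large $n$.

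The transition density is bounded below on compact sets. With (15), this makes the chain positive Harris recurrent. Its invariant law $\pi$ satisfies $E_\pi|X|^q\le C/(1-\rho)$, and the strong law holds from every starting point (Meyn and Tweedie 1993, Chapters 14, 15 and 17). Result 3 applies with $\nu=E_\pi X^2/(1+X^2)\le1$. Shrinking $U_0$ and letting $c\uparrow1$ gives the lower bound.

**Step 2: bounded volatility.** Now take $|\theta_0|<1$. Choose $U_0$ and $b\in(0,1)$ so that $\sup_{U_0}|\theta|+bE|e_1|<1$. For $D\ge1/b$, redefine $\tau(x)=bD$ when $|x|>D$. Then $1\le\tau\le2D$. By Jensen's inequality, (15) still holds, with constants free of $D$.

Therefore $\pi(|X|>D)\le CD^{-q}$, while $|\theta_0|<1$ gives $E_\pi X^4\le CD^4$. The Cauchy–Schwarz inequality yields $\nu\le1+CD^{-q/2}$. Repeat Step 1 and let $D\to\infty$. ∎

**Remark 1.** Apply Theorem 4, with an indicator loss, to the midpoint of a confidence interval. It follows that no uniformly valid interval can improve the length bound in Theorem 3 by a constant factor.

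### 3.2 Normal errors

The largest minimax variance, $V(0)$, is not reduced by knowing that $Z_t=\tau_t\epsilon_t$ with standard normal $\epsilon_t$ and unobserved scales $\tau_t$. This follows by taking $\theta_0=0$ in the preceding proof and using the next claim.

**Claim.** *The density $f_0$ is a scale mixture of centred normal densities.*

**Proof.** Let $\mathcal C$ be the cone of $L^2$ functions of the form $\int_0^\infty e^{-xy^2}\mu(dx)$ with $\mu\ge0$. By the continuity theorem for Laplace transforms, $\mathcal C$ is closed in $L^2$. It is preserved by Gaussian convolution and by multiplication by $(y^2+s^2)^{-t}$, for $s,t>0$.

By Trotter's product formula, $\mathcal C$ is therefore preserved by $e^{-tH_s}$, where
$$H_s=-4\,d^2/dy^2+\tfrac12\lambda_0\log(y^2+s^2).$$
Normalizing and letting $t\to\infty$ shows that the positive unit ground state $u_s$ of $H_s$ lies in $\mathcal C$. As $s\downarrow0$,
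$$I(u_s^2)+\lambda_0\gamma_0(u_s^2)\le I(f_0)+\tfrac12\lambda_0\int\log(y^2+s^2)f_0(y)\,dy\to J(0).$$
By (4), both functionals on the left are bounded. The compactness and uniqueness arguments of Theorem 1 give $u_s\to\sqrt{f_0}$ in $L^2$. So $\sqrt{f_0}$, and hence $f_0$, is a Laplace transform in $y^2$. ∎

## 4 Sharpness of the assumptions

**Remark 2 (growth).** Let $\mu>0$, and impose A2 on $e^{-\mu t}X_t$ instead of $X_t$. The rescaled series is an AR(1) process with coefficient $\theta e^{-\mu}$. By Theorem 4, the minimax variance for $\theta$ becomes
$$e^{2\mu}V(\theta e^{-\mu})=1/\min\{I(f):\gamma_\theta(f)\le\mu\}.$$
The unique minimizer has $\gamma_\theta(f)=\mu$, so this is strictly larger than $V(\theta)$. It tends to infinity with $\mu$. Thus the growth exponent $o(n)$ is sharp.

**Remark 3 (symmetry).** A conditional mean of zero cannot replace A1. Let $X_0=1$ and $X_t=Y_tX_{t-1}+N_t$, where the $N_t$ are i.i.d. standard normal. Independently, let $Y_t=\theta n^2$ with probability $n^{-2}$ and $Y_t=0$ otherwise. The errors are martingale differences. Yet for every $\theta$, the data are white noise with probability at least $1-1/n$.

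It remains to show that the collapse exponent $o(\sqrt n)$ is sharp. Let $\mathcal Q_n(\theta,\kappa)$ consist of the laws satisfying (1), A1 and
$$P\big(\max_{t\le n}\big|\log|X_t|\big|\le\kappa\sqrt n\big)\ge1-1/n.$$
For large $n$ these satisfy A2, except that the collapse exponent is $2\kappa\sqrt n$. Put
$$\mathcal R(x,\kappa)=\liminf_n\ \inf_{T_n}\ \sup_{|\theta|\le M}\ \sup_{P\in\mathcal Q_n(\theta,\kappa)}P(\sqrt n|T_n-\theta|\ge x).$$

**Theorem 5.** *For each $\kappa>0$, $\mathcal R(x,\kappa)\ge e^{-33x}$ for all large $x$. Hence no estimator has a uniform normal tail bound, with any finite variance. For each $x>0$, $\mathcal R(x,\kappa)\ge1/5$ for all large $\kappa$.*

**Proof.** Fix $s\ge2$, and put $\Delta=2x/\sqrt n$ and $H=\kappa\sqrt n$. For $\theta\in\{0,\Delta\}$, let $F_{\theta,\sigma}$ be the law on $2\Delta\mathbb Z$ with masses proportional to $e^{-|y-\theta|/\sigma}$. It is symmetric about $\theta$. For fixed $\sigma$ and large $n$, its first absolute moment is at most $3\sigma/2$ and its mass at zero is at least $\Delta/(2\sigma)$.

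The log likelihood ratio of $F_{0,\sigma}$ and $F_{\Delta,\sigma}$ is at most $2\Delta/\sigma$ in absolute value. So their Kullback–Leibler divergence is at most $8\Delta^2/\sigma^2$.

Let $X_0=1$ and $X_t=Y_tX_{t-1}+N_t$. Given the past, $N_t\sim N(0,1)$ and $Y_t\sim F_{\theta,\sigma_t}$ are independent, where $\sigma_t=s$ if $|X_{t-1}|\le e^{H/2}$ and $\sigma_t=1/2$ otherwise. Then A1 holds, and
$$E|X_t|\le\tfrac34E|X_{t-1}|+2se^{H/2}+1,\qquad P(|X_t|<e^{-H})\le e^{-H}.$$
Both laws therefore belong to $\mathcal Q_n(\theta,\kappa)$ for large $n$.

Let $D=\lfloor H/(8\log s)\rfloor$. A value $Y_j=0$ restarts the process, so $E(|X_t|;Y_{t-i}=0)\le(i+1)s^{2i}$. Separating the cases in which a restart did or did not occur during the last $D$ steps,
$$P(|X_t|>e^{H/2})\le\Big(1-\frac\Delta{2s}\Big)^D+D^2s^{2D}e^{-H/2}=e^{-\kappa x/(8s\log s)}+o(1).$$
For $t<D$, the same bound follows from $E|X_t|\le(t+1)s^{2t}$.

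By the chain rule, the divergence between the two laws of $(X_t,Y_t)_{t\le n}$ is at most $k+o(1)$, where
$$k=32x^2\big\{s^{-2}+4e^{-\kappa x/(8s\log s)}\big\}.$$
The two-point bound (Tsybakov 2009, Theorem 2.2) gives $\mathcal R(x,\kappa)\ge e^{-k}/4$. For the first assertion, take $s=\sqrt x$. For the second, take $s$ large and then $\kappa$ large. ∎

## 5 Numerical calculations

Restricting (2) to normal densities at $\theta=0$ gives the variance $2e^{\gamma_E}\approx3.56$, where $\gamma_E$ is Euler's constant. This is the strict stationarity limit for the Gaussian ARCH(1) coefficient (Nelson 1990). The minimax constant is slightly larger. Numerical integration of (3) gives $V(0)\approx3.92$, and the following bounds are rigorous.

**Theorem 6.** $3.85<V(0)<4$. *Hence $V(\theta)<4$ for every $\theta$.*

**Proof.** The standard logistic density has $I=1/3$ and $\int\log|y|f=\log(\pi/2)-\gamma_E$. Rescaling it gives $V(0)\ge12e^{2\gamma_E}/\pi^2>3.85$.

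For the upper bound, put $\kappa=0.34$. We construct a bounded, odd, absolutely continuous function $h$ with
$$h'\ge h^2-\kappa\log|y|.\tag{16}$$
Expanding $\int(2h+f'/f)^2f\ge0$ then gives $I(f)\ge-4\kappa\gamma_0(f)$. Apply this to $f_0$ rescaled by $e^{-1/2}$. The result is $J(0)\ge2\kappa/e>1/4$.

Let $u''=\kappa(\log y)u$ with $u(0)=1$ and $u'(0)=0$, and put $z=\kappa e^2$. Picard iteration gives
$$u(ex)=\sum_{k\ge0}z^kx^{2k}P_k(\log x),$$
where $P_0=1$ and the polynomials $P_k$ satisfy
$$P_k''+(4k-1)P_k'+2k(2k-1)P_k=(1+\sigma)P_{k-1}(\sigma).$$
The first values are as follows.

| $k$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $P_k(0)$ | $1$ | $-1/4$ | $-5/432$ | $-1.83\times10^{-5}$ | $6.5\times10^{-7}$ |
| $2kP_k(0)+P_k'(0)$ | $0$ | $0$ | $-2/27$ | $-9.19\times10^{-4}$ | $4.5\times10^{-6}$ |

On $(0,1]$ we have $|1+\log x|\le x^{-1/3}$. By induction, the $k$th term and its derivative at $x=1$ are bounded by $c_k$ and $5kc_k/3$, where
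$$c_k=z^k\Big/\prod_{j=1}^k\frac{5j}3\Big(\frac{5j}3-1\Big).$$
The two tails over $k\ge5$ are less than $0.00026$ and $0.0022$. Hence
$$u(e)=0.2986\pm0.0003,\qquad e\,u'(e)=-0.4819\pm0.0023.$$

On $[0,1]$, the equation gives $-\kappa\le u'\le0$ as long as $u>0$, so $u\ge1-\kappa$ there. After a zero in $[1,e]$, $u$ would stay negative, contradicting $u(e)>0$. Thus $h=-u'/u$ is well defined on $[0,e]$. It satisfies (16) with equality, and $0<h(e)<0.6$.

For $y>e$, set $h(y)=h(e)+0.02\min(y-e,\frac12)$. On $[e,e+\frac12]$ we have $h^2-\kappa\log y\le0.02=h'$. Beyond this interval, $h^2\le0.61^2<\kappa\log(e+\frac12)$. The odd extension of $h$ satisfies (16). ∎
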